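# Generalizing complier effects with one identity: A short proof of T-CACE identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Huang (2025) show that the complier average causal effect in a target population (T-CACE) is identified from a study with noncompliance and covariate data on the target. The existing argument treats the numerator and denominator of a Wald ratio separately. We prove the theorem, under the same assumptions, with a single chain of equalities. The chain shows that the transported effect of assignment on the adjusted outcome $Y-tD$ is an affine function of $t$ whose only zero is the T-CACE. The same identity yields the consistency and asymptotic normality theorems for the weighted estimator, with explicit variances and without M-estimation theory or the delta method. The argument also extends to a setting in which neither the numerator nor the denominator generalizes.

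## 1 Introduction

Experiments are often run on one population to inform decisions about another, and participants often depart from their assigned treatment. Chen and Huang (2025) address both difficulties together. Their main result, Theorem 3.1, expresses the effect among target-population compliers as a ratio of two observable contrasts. Their Theorems 4.1–4.3 give the large-sample behavior of the corresponding weighted estimator.

The shortest previous derivation of the main result that we know combines the argument of Angrist, Imbens and Rubin (1996) with the usual transport formula. It establishes four identities and then divides:

1. The target intent-to-treat (ITT) effect is the complier share times the complier effect.
2. The target first stage is the complier share.
3. The target ITT effect is identified.
4. The target first stage is identified.

We replace these four derivations with one. Instead of computing a ratio, we ask how much must be subtracted from the outcome of each treated unit for assignment to have no average effect. The answer is the T-CACE, and checking this takes one calculation with one variable.

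The earlier identification proof is already elementary, and our ingredients are classical, so the saving there is modest in absolute length. It grows in the estimation theory, where the same identity replaces a system of $6+\dim X$ estimating equations by a scalar expansion.

Section 2 sets notation and reviews related work. Section 3 gives the identification theorem, and Section 4 the estimation theorems. Section 5 relaxes the exchangeability assumptions, and Section 6 concludes. All proofs are in the Supplementary Materials, and none uses a result of Chen and Huang.

### 1.1 Motivating Example: A stylized canvassing campaign

Suppose a target electorate consists of two groups of equal size. A conversation occurs only if a canvasser visits. When visited, 20% of the first group and 40% of the second agree to talk. Among those who agree, the conversation raises an attitude score by 4 and 10 points, respectively.

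Now deduct $t$ points from everyone who has a conversation. The average effect of a visit on the adjusted score is

$$\tfrac12(0.2)(4-t)+\tfrac12(0.4)(10-t)=0.3\,(8-t).$$

This vanishes only at $t=8$, the average effect among compliers. For each $t$ it is also an ordinary ITT effect, and ITT effects are what standard generalization methods transport.

## 2 Background

Let $S=1$ indicate the study population and $S=0$ the target population, with $q:=\mathbb P(S=0)\in(0,1)$. Covariates $X$ are observed in both. Under assignment $z\in\{0,1\}$, a unit would receive treatment $D(z)\in\{0,1\}$ and have the integrable outcome $Y(z):=Y(z,D(z))$. In the study we also observe the assignment $Z$, together with $D=D(Z)$ and $Y=Y(Z)$.

Let $C$ indicate a complier, meaning $D(1)=1$ and $D(0)=0$. Write $\mathbb E_0$ for expectation given $S=0$. The target complier share and the T-CACE are

$$\pi:=\mathbb E_0[C],\qquad \tau:=\mathbb E[Y(1)-Y(0)\mid C=1,S=0].$$

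For any linear combination $W$ of $1$, $Y$ and $D$, let $W(z)$ be its potential value, and define

$$\Delta W:=W(1)-W(0),\qquad \mu_{Wz}(x):=\mathbb E[W\mid Z=z,S=1,X=x],$$

$$\mathcal T(W):=\mathbb E_0[\mu_{W1}(X)-\mu_{W0}(X)].$$

The *transported contrast* $\mathcal T(W)$ is linear in $W$ and depends only on the distribution of the observed data.

For $\mathcal T$ to be defined, $\mu_{Wz}$ must be determined almost everywhere in the target population. That is, the target law of $X$ must be absolutely continuous with respect to its law in each study arm. This convention is implicit in the original theorem, and we adopt it throughout.

The assumptions below are those of Chen and Huang, with their numbering.

**Assumption 1 (Treatment Ignorability).** Given $X$ and $S=1$, the assignment $Z$ is independent of $(Y(1),Y(0),D(1),D(0))$.

**Assumption 2 (Mean Exchangeability of the Effect).** $\mathbb E[\Delta Y\mid X,S=1]=\mathbb E[\Delta Y\mid X,S=0]$.

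The interpretation of a Wald ratio as a complier effect is due to Imbens and Angrist (1994) and Angrist, Imbens and Rubin (1996). We use their observation that assignment affects only compliers. Frölich (2007) gives the covariate-adjusted ratio within one population. Rudolph and van der Laan (2017) transport complier effects when treatment receipt is observed in the target. Clark et al. (2024) do so under principal ignorability.

The closest antecedent of our argument is the use of $Y-tD$ for *inference* within a single population. This device goes back to Anderson and Rubin (1949) and is the adjusted response of Rosenbaum (2002). Kang, Peck and Keele (2018) and Aronow, Chang and Lopatto (2024) use it to construct confidence sets with heterogeneous effects. Ding (2023) uses it to linearize the Wald estimator, and we follow that approach in Section 4. Our contribution is to run the two-population identification argument itself through this variable.

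## 3 Identifying the Target Complier Average Causal Effect

Two further assumptions concern the instrument.

**Assumption 3 (Monotonicity and Valid Instrument).**

- (a) $D(1)\ge D(0)$ almost surely.
- (b) $Y(1)=Y(0)$ whenever $D(1)=D(0)$.
- (c) $\mathbb E_0[\Delta D]\neq0$.

**Assumption 4 (Mean Exchangeability of the First Stage).** $\mathbb E_0\{\mathbb E[\Delta D\mid X,S=1]\}=\mathbb E_0[\Delta D]$.

Assumption 4 constrains only an average over $X$. We do not strengthen it to a conditional statement, and we do not require compliers to be present at every covariate value.

**Theorem 3.1 (Identification; Chen and Huang, 2025).** *Under Assumptions 1–4, both denominators below are nonzero, and*

$$\tau=\frac{\mathbb E_0[Y(1)-Y(0)]}{\mathbb E_0[D(1)-D(0)]}=\frac{\mathbb E_0[\mu_{Y1}(X)-\mu_{Y0}(X)]}{\mathbb E_0[\mu_{D1}(X)-\mu_{D0}(X)]}.\tag{1}$$

The proof, in §A, consists of checking that for every real $t$,

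$$\boxed{\ \mathcal T(Y-tD)=\mathbb E_0[\Delta Y-t\,\Delta D]=\pi(\tau-t).\ }\tag{2}$$

These are three expressions for one affine function of $t$. The three members of (1) are the corresponding expressions for its zero.

## 4 Estimating the T-CACE

We now observe independent i.i.d. samples of $n$ study units and $N$ target units. Let $m=n+N\to\infty$ with $N/m=q$ fixed, and let $\mathbb P_m$ denote the average over all $m$ units. Put $\rho(X)=\mathbb P(S=1\mid X)$ and $e_z(X)=\mathbb P(Z=z\mid S=1,X)$.

**Assumption 5 (Overlap).** Almost surely, $\rho(X)>0$ and $0<e_1(X)<1$.

### 4.1 Weighted Estimator

Define

$$w_z(X)=\frac{1-\rho(X)}{\rho(X)\,e_z(X)},\qquad H_z=S\,\mathbf 1\{Z=z\}\,w_z(X),$$

and let $\hat H_z$ be the version of $H_z$ that uses estimated weights $\hat w_z$. The weighted estimator is

$$\hat\tau_w=\frac{\hat{\mathcal T}(Y)}{\hat{\mathcal T}(D)},\qquad \hat{\mathcal T}(W)=\frac{\mathbb P_m[\hat H_1W]}{\mathbb P_m[\hat H_1]}-\frac{\mathbb P_m[\hat H_0W]}{\mathbb P_m[\hat H_0]}.$$

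Throughout this section, Assumptions 1–5 hold and the weighted means exist: $\mathbb E[H_z|Y|]<\infty$ for $z=0,1$.

**Theorem 4.1 (Consistency).** *If $\sup_x|\hat w_z(x)-w_z(x)|=o_p(1)$ for $z=0,1$, then $\hat\tau_w\to\tau$ in probability.*

At $t=\tau$, identity (2) says that $Y-\tau D$ has the same transported mean in both arms. Call this common value $a$, so that $a=\mathbb E_0[\mu_{Yz}(X)-\tau\mu_{Dz}(X)]$ for $z=0,1$. One residual therefore serves for both arms:

$$R=Y-\tau D-a,\qquad \psi=\frac{(H_1-H_0)R}{q\pi}.$$

**Theorem 4.2 (Known Weights).** *If $\hat w_z=w_z$ and $\mathbb E[H_z^2(1+Y^2)]<\infty$ for $z=0,1$, then*

$$\sqrt m\,(\hat\tau_w-\tau)\xrightarrow{d}N(0,\mathbb E[\psi^2]).$$

The moment condition says exactly that the covariance matrix in Chen and Huang's statement is finite.

### 4.2 Estimated Selection Model

Let $\sigma(v)=(1+e^{-v})^{-1}$, and let the first coordinate of $X$ equal 1.

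**Assumption 6 (Logistic Selection).** The functions $e_z$ are known, and $\rho(X)=\sigma(\beta^\top X)$ for some $\beta$.

**Theorem 4.3 (Logistic Weights).** *Suppose that Assumption 6 holds, $\mathbb E\|X\|^2<\infty$, $\mathbb E[XX^\top]$ is nonsingular, and $\mathbb E[H_z^2(1+Y^2)]<\infty$ for $z=0,1$. Estimate $\beta$ by maximum likelihood. Then*

$$\sqrt m\,(\hat\tau_w-\tau)\xrightarrow{d}N(0,\mathbb E[\phi^2]),$$

*where*

$$\phi=\psi-\mathbb E[\psi X]^\top J^{-1}X\{S-\rho(X)\},\qquad J=\mathbb E[\rho(X)\{1-\rho(X)\}XX^\top].$$

These three theorems are proved in §B, where we also check that the variances equal the original sandwich expressions. The original version of Theorem 4.3 additionally assumes uniform convergence of the weights. That condition generally fails for unbounded covariates, such as Gaussian ones, and our proof does not need it.

## 5 Practical Considerations

Study volunteers may comply more readily than members of the target population. The ITT effect and the first stage may then both fail to generalize, so an argument that identifies them separately is unavailable. Our argument needs only that the zero of the affine function stay in place.

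**Proposition 5.1 (Proportional Compliance).** *Let Assumptions 1 and 3 hold. Suppose there is a constant $\lambda>0$ such that, almost everywhere in the target population,*

$$\mathbb P(C=1\mid X,S=1)=\lambda\,\mathbb P(C=1\mid X,S=0).$$

*Suppose also that $\mathbb E[\Delta Y\mid C=1,X,S=s]$ does not depend on $s$ wherever these probabilities are positive. Then $\mathcal T(Y-tD)=\lambda\pi(\tau-t)$ for all $t$. In particular, $\tau=\mathcal T(Y)/\mathcal T(D)$.*

The proof is in §C. The constant $\lambda$ need not be known. If $\lambda\ne1$ and $\tau\neq0$, then Assumptions 2 and 4 both fail, because $\mathcal T(Y)=\lambda\pi\tau$ and $\mathcal T(D)=\lambda\pi$. In the example of §1.1, doubling both compliance rates in the study changes the transported function to $0.6(8-t)$, whose zero is still 8.

The condition on complier effects resembles the one used for extrapolation by Angrist and Fernández-Val (2013). Ross et al. (2025) use a ratio of adherence probabilities as a sensitivity parameter when transporting the effects of assignment.

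## 6 Conclusion

The T-CACE is the unique adjustment $t$ at which the transported ITT effect on $Y-tD$ vanishes. This fact gives both identification formulas at once, and it supplies the residual that governs the weighted estimator's error. A natural next step is to invert tests of $\mathcal T(Y-tD)=0$, in the manner of Anderson and Rubin, and to study their coverage when the instrument is weak and the selection weights are estimated.

---

# Supplementary Materials

## A Proofs in Section 3

### A.1 Theorem 3.1 (Identification)

*Proof.* A complier has $\Delta D=1$. Any other unit has $\Delta D=\Delta Y=0$, by Assumption 3(a)–(b). In particular, $\pi>0$ by Assumption 3(c). For $W=Y-tD$,

$$
\begin{aligned}
\mathcal T(W)&=\mathbb E_0\{\mathbb E[\Delta W\mid X,S=1]\} &&\text{($W=W(Z)$ and Assumption 1)}\\
&=\mathbb E_0[\Delta Y-t\,\Delta D] &&\text{(Assumptions 2 and 4)}\\
&=\mathbb E_0[C(\Delta Y-t)] &&\text{(only compliers contribute)}\\
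&=\pi(\tau-t) &&\text{(definition of $\tau$).}
\end{aligned}
$$

Thus $t=\tau$ is the unique solution of each of the linear equations $\mathbb E_0[\Delta Y]=t\,\mathbb E_0[\Delta D]$ and $\mathcal T(Y)=t\,\mathcal T(D)$. Uniqueness forces the coefficients of $t$ to be nonzero, and solving gives (1). ∎

## B Proofs in Section 4

We apply the law of large numbers and the central limit theorem within each of the two samples. For integrable $f$, this gives $\mathbb P_m[f]\to\mathbb E[f]$ in probability. For square-integrable $f$ with mean zero, it gives

$$\sqrt m\,\mathbb P_m[f]\xrightarrow{d}N\big(0,\mathbb E[\operatorname{cov}(f\mid S)]\big).\tag{3}$$

Conditioning on $X$ gives $\mathbb E[H_zW\mid X]=w_z\rho e_z\mu_{Wz}=(1-\rho)\mu_{Wz}$. Hence

$$\mathbb E[H_zW]=q\,\mathbb E_0[\mu_{Wz}(X)],\qquad\text{and in particular}\qquad \mathbb E[H_z]=q,\quad \mathbb E[H_zR]=0.\tag{4}$$

Because $\hat{\mathcal T}$ is linear and vanishes on constants, we also have the exact identity

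$$\hat\tau_w-\tau=\frac{\hat{\mathcal T}(R)}{\hat{\mathcal T}(D)}=\frac1{\hat{\mathcal T}(D)}\left(\frac{\mathbb P_m[\hat H_1R]}{\mathbb P_m[\hat H_1]}-\frac{\mathbb P_m[\hat H_0R]}{\mathbb P_m[\hat H_0]}\right)\tag{5}$$

whenever the denominators are nonzero. In each proof below they converge to positive constants, so (5) holds with probability tending to one.

### B.1 Theorem 4.1 (Consistency)

*Proof.* For $W\in\{1,D,R\}$,

$$\big|\mathbb P_m[(\hat H_z-H_z)W]\big|\le\sup_x|\hat w_z(x)-w_z(x)|\;\mathbb P_m[S|W|]=o_p(1).$$

So $\mathbb P_m[\hat H_zW]\to\mathbb E[H_zW]$ in probability. By (4) and (2),

$$\mathbb P_m[\hat H_z]\xrightarrow{p}q,\qquad \hat{\mathcal T}(D)\xrightarrow{p}\mathcal T(D)=\pi,\tag{6}$$

and $\mathbb P_m[\hat H_zR]\to0$ in probability. Now apply (5). ∎

### B.2 Theorem 4.2 (Known Weights)

*Proof.* By (3) and (4), $\mathbb P_m[H_zR]=O_p(m^{-1/2})$. Substituting (6) into (5) therefore gives

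$$\hat\tau_w-\tau=\mathbb P_m[\psi]+o_p(m^{-1/2}).$$

The variable $\psi$ has mean zero and vanishes when $S=0$, so $\mathbb E[\psi\mid S]=0$. The result follows from (3). ∎

### B.3 Theorem 4.3 (Logistic Weights)

The first step below is the standard expansion of the logistic maximum likelihood estimator. We include it to show that second moments suffice. It uses a familiar concavity argument (see Hjort and Pollard, 1993) and a bound on the largest observation (see Owen, 1990).

*Proof.* Let $M=\max_{i\le m}\|X_i\|$. For every $\epsilon>0$,

$$\mathbb P(M>\epsilon\sqrt m)\le m\,\mathbb P(\|X\|>\epsilon\sqrt m)\le\epsilon^{-2}\,\mathbb E\big[\|X\|^2\mathbf 1\{\|X\|>\epsilon\sqrt m\}\big]\to0.$$

Thus $M=o_p(\sqrt m)$.

**Step 1: The logistic fit.** Let $\ell(h)$ be the average log-likelihood at $\beta+h$. It is concave. Its gradient at zero is $U=\mathbb P_m[X(S-\rho)]$, which is $O_p(m^{-1/2})$ by (3). Its negative Hessian is

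$$J_m(h)=\mathbb P_m\big[\sigma'((\beta+h)^\top X)XX^\top\big].$$

The matrix $J$ is positive definite because $0<\rho<1$ and $\mathbb E[XX^\top]$ is nonsingular. Let $\kappa$ be its least eigenvalue, and set $r=4\|U\|/\kappa+1/m=O_p(m^{-1/2})$. Since $\sigma'$ is 1-Lipschitz,

$$\sup_{\|h\|\le r}\|J_m(h)-J\|\le rM\,\mathbb P_m[\|X\|^2]+\|J_m(0)-J\|=o_p(1).$$

With probability tending to one, all eigenvalues of $J_m(h)$ are therefore at least $\kappa/2$ on this ball. On that event, Taylor's theorem gives

$$\ell(h)-\ell(0)\le\|U\|r-\kappa r^2/4<0\qquad\text{whenever }\|h\|=r.$$

By concavity, $\ell$ then has a unique maximizer $\hat h=\hat\beta-\beta$, and it lies inside the ball. The score equation reads $U=\big(\int_0^1J_m(s\hat h)\,ds\big)\hat h$, so

$$\hat h=J^{-1}U+o_p(m^{-1/2}).\tag{7}$$

**Step 2: The weights.** Under Assumption 6, $\hat H_z=H_z\exp(-\hat h^\top X)$. Put $\delta=\|\hat h\|M=o_p(1)$. For $|v|\le1$ we have $|e^{-v}-1|\le2|v|$ and $|e^{-v}-1+v|\le v^2$.

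On the event $\delta\le1$, the first inequality gives

$$\big|\mathbb P_m[(\hat H_z-H_z)W]\big|\le2\delta\,\mathbb P_m[H_z|W|]=o_p(1)\qquad\text{for }W\in\{1,D\}.$$

So (6) still holds. The second inequality gives

$$\big|\mathbb P_m[\hat H_zR]-\mathbb P_m[H_zR]+\hat h^\top\mathbb P_m[H_zRX]\big|\le\delta\|\hat h\|\,\mathbb P_m\big[H_z|R|\,\|X\|\big]=o_p(m^{-1/2}),$$

where $H_z|R|\,\|X\|$ is integrable by the Cauchy–Schwarz inequality. In particular, $\mathbb P_m[\hat H_zR]=O_p(m^{-1/2})$. Substituting into (5), and using (6) and (7),

$$\hat\tau_w-\tau=\mathbb P_m[\psi]-\hat h^\top\mathbb E[\psi X]+o_p(m^{-1/2})=\mathbb P_m[\phi]+o_p(m^{-1/2}).$$

**Step 3: The variance.** The variable $\phi$ is square-integrable with mean zero. Let $u$ be the first coordinate vector, so that $u^\top X=1$. Then

$$\mathbb E[SX(S-\rho)]=\mathbb E[\rho(1-\rho)X]=Ju,$$

and hence $\mathbb E[S\phi]=\mathbb E[\psi]-\mathbb E[\psi X]^\top u=0$. Thus $\mathbb E[\phi\mid S]=0$, and (3) completes the proof. ∎

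### B.4 Agreement with the Sandwich Variances

This subsection only translates our variances into the original notation. Chen and Huang write the variance as $\nabla g^\top\Sigma\nabla g$, where $\Sigma$ is a sandwich matrix and

$$g(\theta)=\frac{\theta_1/\theta_3-\theta_2/\theta_4}{\theta_5/\theta_3-\theta_6/\theta_4}.$$

The gradient is evaluated at $\theta^*=\mathbb E[F]$, with $F=(H_1Y,H_0Y,H_1,H_0,H_1D,H_0D)^\top$. By (2) and (4),

$$\nabla g(\theta^*)=\frac{(1,-1,-a,a,-\tau,\tau)^\top}{q\pi},\qquad\text{so}\qquad\nabla g(\theta^*)^\top F=\psi.$$

With known weights, $\Sigma$ is the covariance of $F$, and the quadratic form equals $\mathbb E[\psi^2]$.

With logistic weights, their estimating function stacks $F-\theta$ and $X(S-\rho)$. Its expected Jacobian in $(\theta,\beta)$ is

$$-\begin{pmatrix}I&\mathbb E[FX^\top]\\0&J\end{pmatrix}.$$

The $\theta$-block of $\Sigma$ is therefore the covariance of $F-\mathbb E[FX^\top]J^{-1}X(S-\rho)$. Multiplying this vector by $\nabla g(\theta^*)^\top$ gives $\phi$, so the quadratic form equals $\mathbb E[\phi^2]$.

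Since $\mathbb E[\psi\mid S]=\mathbb E[\phi\mid S]=0$, both conclusions hold whether the covariances are pooled or computed within samples.

## C Proofs in Section 5

### C.1 Proposition 5.1 (Proportional Compliance)

*Proof.* Let $W=Y-tD$. As in §A, Assumption 3 gives $\pi>0$ and $\Delta W=C(\Delta Y-t)$. Hence, for $s=0,1$,

$$\mathbb E[\Delta W\mid X,S=s]=\mathbb P(C=1\mid X,S=s)\,\big\{\mathbb E[\Delta Y\mid C=1,X,S=s]-t\big\},$$

where the right side is read as zero if the probability vanishes. By hypothesis, the value at $s=1$ is $\lambda$ times the value at $s=0$. Averaging over the target population and using Assumption 1,

$$\mathcal T(W)=\mathbb E_0\{\mathbb E[\Delta W\mid X,S=1]\}=\lambda\,\mathbb E_0[C(\Delta Y-t)]=\lambda\pi(\tau-t).$$

Since $\lambda\pi>0$, the equation $\mathcal T(Y)=t\,\mathcal T(D)$ has the unique solution $t=\tau$. ∎
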